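\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\MB}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\wh}{\widehat{\omega}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Symmetrizing Products Simplifies Risk Bounds for Weighted ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
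\maketitle

\begin{abstract}
Zhang et al.\ (2025) proved that empirical risk minimization with a well-estimated weight function attains a fast rate, with no margin condition. Their proof uses Talagrand's inequality, peeling, a fixed-point argument and chaining. We give a one-page proof that uses none of these. It is the Chernoff argument for a finite class, extended to infinite classes by symmetrizing a product rather than a sum. The symmetrized product has mean exactly one, so no empirical variance arises. The proof gives explicit constants and lowers the dependence on the range of the weighted loss from quadratic to linear.
\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical risk minimization (ERM) gives every observation the same influence, however noisy its label. Given i.i.d.\ samples $\bz_i=(\bx_i,y_i)$, a class $\MF$ and a loss $\ell$, weighted ERM uses a weight function $\wh$ and selects
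\begin{equation}\label{eq:werm}
\fh\in\operatorname*{arg\,min}_{f\in\MF}\ \frac1n\sum_{i=1}^n\wh(\bx_i)\,\ell(f,\bz_i).
\end{equation}
Zhang et al.~\cite{zhang} take $\wh$ to be an estimate of an ideal weight $\omega^*$, which is the margin in classification and a multiple of the inverse variance in regression. Their main result \cite[Theorem~4.7]{zhang} bounds the $\omega^*$-weighted excess risk by $O(\varepsilon)$ with $\tilde O(d/\varepsilon)$ samples, where $d$ measures the complexity of $\MF$. The smallest value of $\omega^*$ does not enter. This is the source of their improved conditional risk bounds on the regions $\{\omega^*\ge c\}$.

For a finite class the result follows from a Chernoff bound. To each hypothesis of large risk one attaches a function $r\ge0$ with $\E r\le1$, such that $\prod_i r(\bz_i)$ is exponentially large if that hypothesis is selected. Markov's inequality and a union bound finish the argument. The difficulty lies in passing to an infinite class. Symmetrizing the sum of the losses produces an empirical second moment, which must then be controlled or cancelled.

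We symmetrize the product instead. If $\E r=1$, if $\bz'_{1:n}$ is an independent copy of the sample, and if $s_{1:n}$ are independent uniform signs, then
\begin{equation}\label{eq:identities}
\prod_{i=1}^n r(\bz_i)=\E_{\bz'}\prod_{i=1}^n\big(1+r(\bz_i)-r(\bz'_i)\big),
\qquad
\E_{s}\prod_{i=1}^n\Big(1+s_i\big(r(\bz_i)-r(\bz'_i)\big)\Big)=1 .
\end{equation}
Both identities hold factor by factor. The first reduces the problem to $2n$ points, on which the class has a small cover. The second says that each element of the cover contributes exactly one to the union bound.

\paragraph{Contribution}
\begin{itemize}[itemsep=0pt]
\item We prove the main theorem of \cite{zhang} by this argument (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main} together with Lemma~\ref{lem:product}. It invokes no concentration inequality beyond Markov's. Table~\ref{tab:compare} compares it with earlier routes.
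\item The required sample size is linear, rather than quadratic, in the bound $c_1a$ on the weighted excess loss. The factor $3$ with which the proof in \cite{zhang} ends can be replaced by any number greater than $1$.
\item The statement printed in \cite{zhang} differs in four small ways from the one its proof addresses. We follow the proof, and show by example that each of the four adjustments is necessary (Remark~\ref{rem:printed}).
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{2.3cm}|p{4.1cm}|p{4.1cm}|p{3.5cm}}
\toprule
& \textbf{Original proof} \cite{zhang} & \textbf{Two-point route} \cite{gsz,lhj} & \textbf{This paper}\\
\midrule
concentration & Talagrand's inequality & Markov's inequality & Markov's inequality\\
symmetrization & local Rademacher averages & Jensen's inequality in the exponent, then swaps & the identities \eqref{eq:identities}\\
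uniform control of the variance & star hull, peeling, comparison of $L_2$ balls, fixed point & a two-variable inequality with a quadratic correction & not needed\\
discretization & chaining & one cover & one cover\\
\bottomrule
\end{tabular}
\caption{Three ways to handle an infinite class. The middle column is the shortest route we could assemble from the literature. The papers \cite{gsz,lhj} themselves address other problems.}\label{tab:compare}
\end{table}

\section{Related Work}

We discuss fast rates first, then the symmetrization arguments closest to ours, and then other uses of products with mean one.

\paragraph{Fast rates for ERM and weighted ERM}
Localization is the standard way to turn a Bernstein condition into a fast rate \cite{bbm,mn}. Zhang et al.~\cite{zhang} observe that an estimated weight gives a Bernstein condition with an additive error, and they rework Theorem~3.3 of \cite{bbm} to allow for it. That observation, rederived in \eqref{eq:square}, is the one step of their proof that we keep. An approximate Bernstein condition also appears in \cite{mehta}. General treatments of ERM with estimated weights are given in \cite{fs,vdl}. Deriving an exponential moment bound for a single hypothesis from a Bernstein condition is classical; see \cite{vanerven}.

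\paragraph{Symmetrization with a variance term}
The ghost sample goes back to Vapnik and Chervonenkis~\cite{vc}. Variance-sensitive versions include relative deviation inequalities \cite{lbw,panchenko,portier} and offset or shifted processes \cite{lrs,zh}. Two works are closest to ours. Gr\"unwald, Steinke and Zakynthinou~\cite{gsz} obtain fast rates for VC classes from an exponential inequality for a randomly swapped pair of numbers, with a quadratic correction term. Li, Han and Jun~\cite[Lemma~21]{lhj} prove a uniform Bernstein inequality from a two-variable inequality, Jensen's inequality and a cover of the pooled sample. Combined with \eqref{eq:square}, that method would also give a bound like Theorem~\ref{thm:main}. We share its outline of ghost sample, swaps and one cover. Its key inequality and the correction term are what \eqref{eq:identities} removes.

\paragraph{Products with mean one}
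Factors of the form $1+g(\bz)-g(\bz')$ are used as fair bets in sequential two-sample testing \cite{sr}. When $\E r=1$ throughout a class, the quantity $\E\sup_r\prod_ir(\bz_i)$ is the Shtarkov sum \cite{shtarkov} of the corresponding family of densities. A combinatorial bound on such a sum, followed by Markov's inequality, is used for logistic regression in \cite{cpz}. We have not seen \eqref{eq:identities} used to bound this supremum for a general class.

\section{A Road Map}\label{sec:roadmap}

\paragraph{Notation}
A generic sample is $\bz=(\bx,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. Expectations of functions indexed by $\fh$ are over a fresh sample, with $\fh$ held fixed. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Suprema over function classes are assumed measurable, as is implicit in \cite{zhang}.

\paragraph{Problem setup}
The class $\MF$ consists of functions $\mathcal X\to[-1,1]$ and contains the target $f^*$. We write
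\[
\Delta_f(\bz)\triangleq\ell(f,\bz)-\ell(f^*,\bz).
\]
The weights $\omega^*$ and $\wh$ map $\mathcal X$ to $[0,c_1]$. As in \cite{zhang}, $\wh$ is obtained independently of $\bz_{1:n}$, so we treat it as fixed. The estimator $\fh$ is any solution of \eqref{eq:werm}.

\begin{definition}[Packing number]
For a class $\mathcal G$ of real functions, $\MM(\rho,\mathcal G)$ is the supremum, over empirical measures $Q$, of the size of a subset of $\mathcal G$ whose pairwise $L_1(Q)$ distances all exceed $\rho$. Such a subset is called $\rho$-separated.
\end{definition}

\begin{definition}[Complexity]\label{def:complexity}
The class $\MF$ has complexity $d\ge1$ if $\log\MM(\rho,\MF)\lesssim d\log(e+1/\rho)$ for all $\rho>0$.
\end{definition}

The complexity measure in \cite{zhang} enters the proof only through a bound of this form on empirical $L_2$ covering numbers. That bound implies ours, since an $L_2(Q)$ ball of radius $\rho/2$ contains at most one point of a $\rho$-separated set. The VC dimension and the pseudo-dimension both qualify (\cite{haussler}, or Lemma~\ref{lem:packing}).

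The proof has three steps.
\begin{itemize}[itemsep=0pt]
\item Expanding $(\wh-\omega^*)^2$ bounds the second moment of $\wh\Delta_f$, and every quantity in the theorem, in terms of the mean of $\wh\Delta_f$.
\item If that mean is large, then $r_f=\exp(\theta-\lambda\wh\Delta_f)$ has mean at most one, for suitable $\lambda,\theta>0$. If $f$ solves \eqref{eq:werm}, then $\prod_ir_f(\bz_i)\ge e^{n\theta}$.
\item The identities \eqref{eq:identities} bound the expected supremum of these products, and Markov's inequality concludes.
\end{itemize}

\section{Main Results}\label{sec:main}

We state the results for classification and regression first. Both are instances of the general theorem in Section~\ref{sec:general}.

\subsection{Classification}

Let $y$ and the functions in $\MF$ take values in $\{-1,1\}$, and let $\ell(f,\bz)=\ind\{f(\bx)\ne y\}$. Suppose that $\MF$ has VC dimension $d\ge1$ and contains the Bayes classifier $f^*$. The ideal weight is the margin $\omega^*(\bx)=|2\Prob(y=1\mid\bx)-1|$, which may vanish.

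\begin{theorem}[Risk bound for classification]\label{thm:class}
Let $\varepsilon>0$ and $\delta\in(0,1)$, and let $\wh:\mathcal X\to[0,1]$ satisfy $\E(\wh-\omega^*)^2\le\varepsilon$. With probability at least $1-\delta$,
\[
\E[\wh\Delta_{\fh}]\le\varepsilon,\qquad
\E[\omega^*\Delta_{\fh}]\le3\varepsilon,\qquad
\E[\Delta_{\fh}\mid\omega^*\ge c]\le\frac{3\varepsilon}{c\,\Prob(\omega^*\ge c)}
\]
for all $c>0$ with $\Prob(\omega^*\ge c)>0$, provided that $n\gtrsim\big(d\log(e+1/\varepsilon)+\log(1/\delta)\big)/\varepsilon$.
\end{theorem}

\subsection{Bounded heteroscedastic regression}

Let $y=f^*(\bx)+\sigma^*(\bx)\xi$, where $|\xi|\le c_2$, $\E[\xi\mid\bx]=0$ and $\E[\xi^2\mid\bx]=1$. Let $\ell$ be the squared loss, and let $\MF$ have pseudo-dimension $d\ge1$. The variance $\sigma^{*2}$ and its estimate $\widehat\sigma^2$ take values in $[c_3,1/\gamma]$, where $c_3,\gamma\in(0,1]$.

\begin{theorem}[Risk bound for regression]\label{thm:reg}
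Let $\varepsilon>0$ and $\delta\in(0,1)$, and suppose that $\E(1/\widehat\sigma^2-1/\sigma^{*2})^2\le\gamma\varepsilon/4$. With probability at least $1-\delta$, weighted ERM with weight $1/\widehat\sigma^2$ satisfies
\[
\E\big[(\fh-f^*)^2/\widehat\sigma^2\big]\le\varepsilon,\qquad
\E\big[(\fh-f^*)^2/\sigma^{*2}\big]\le3\varepsilon,
\]
provided that $n\gtrsim A\big(d\log(e+A/\varepsilon)+\log(1/\delta)\big)/\varepsilon$, where $A=c_2/(c_3\sqrt\gamma)$.
\end{theorem}

The tolerance $\gamma\varepsilon/4$ is the one dictated by the general theorem. A larger tolerance is printed in \cite[Theorem~4.5]{zhang}, and we make no claim about that version.

\subsection{General case}\label{sec:general}

\begin{assumption}\label{ass}
There are constants $a,b,L>0$ and functions $D_f:\mathcal X\to[0,b]$ such that the following hold for all $f,g\in\MF$.
\begin{itemize}[itemsep=0pt]
\item \textbf{Bounded Lipschitz loss.} $|\Delta_f(\bz)|\le a$ and $|\ell(f,\bz)-\ell(g,\bz)|\le L|f(\bx)-g(\bx)|$ for all $\bz$.
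\item \textbf{Semi-random noise.} $\E[\Delta_f\mid\bx]=\omega^*(\bx)D_f(\bx)$ and $\E[\Delta_f^2\mid\bx]\le D_f(\bx)$.
\end{itemize}
\end{assumption}

This is Assumption~1 of \cite{zhang}, where $D_f(\bx)$ is written $\mathcal D(f^*,f,\bx)$. We omit its third item, the balanceable Bernstein condition, because it follows from the second: $\E(\omega^*\Delta_f)^2\le\E[\omega^{*2}D_f]=\E[\omega^*\Delta_f]$. We need no positive lower bound on the weights and no bound on the complexity of the weight class.

\begin{theorem}[General risk bound]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\varepsilon>0$, $\delta\in(0,1)$ and $\tau\in(0,1]$, and suppose that $\E(\wh-\omega^*)^2\le\varepsilon/b$. With probability at least $1-\delta$, every solution $\fh$ of \eqref{eq:werm} satisfies
\begin{equation}\label{eq:conclusion}
\E[\wh\,\omega^*D_{\fh}]\le\tau\varepsilon,
\qquad
\E[\wh^2D_{\fh}]+\E[\omega^{*2}D_{\fh}]\le(1+2\tau)\varepsilon,
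\end{equation}
provided that
\begin{equation}\label{eq:n}
n\ge\frac{24\max\{1/\tau,\,c_1a\}}{\tau\varepsilon}
\left(\log\MM\Big(\frac{\tau\varepsilon}{22\,c_1L},\MF\Big)+\log\frac1\delta\right).
\end{equation}
In particular, if $\MF$ has complexity $d$ and $\tau$ is a fixed numerical constant, it suffices that
\begin{equation}\label{eq:nd}
n\gtrsim\frac{(1+c_1a)\big(d\log(e+c_1L/\varepsilon)+\log(1/\delta)\big)}{\varepsilon}.
\end{equation}
\end{theorem}

\begin{remark}[Relation to the printed statement]\label{rem:printed}
Theorem~4.7 of \cite{zhang} asserts that each of the three expectations in \eqref{eq:conclusion} is at most $\varepsilon$ once
\begin{equation}\label{eq:printed}
n\gtrsim\frac{c_1^2a^2\big(d\log(1/\varepsilon)+\log(c_1L)+\log(1/\delta)\big)}{\varepsilon}+\frac{c_1a\log(1/\delta)}{\varepsilon},
\end{equation}
where we read logarithms as being at least one. The proof given there departs from the printed text in four ways.
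\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item It ends with $3\varepsilon$, not $\varepsilon$, for the two expectations with squared weights.
\item It absorbs a term of order $\log(1/\delta)/n$ that carries no factor $c_1a$, which presumes $c_1a\gtrsim1$.
\item Its fixed point is of order $c_1^2a^2d\log(c_1Ln/d)/n$, so $d$ multiplies $\log(c_1L)$ as well.
\item It uses the identity for the mean of $\Delta_f$ conditionally on $\bx$. The assumption is printed with an average over $\bx$.
\end{enumerate}
Appendix~\ref{app:examples} shows that the statement is false if any one of these is dropped. With them, Theorem~\ref{thm:main} at $\tau=1$ contains the result of \cite{zhang}, because $1+c_1a\lesssim c_1^2a^2$.

Smaller $\tau$ comes arbitrarily close to the printed constant. Fix $\kappa\in[1/3,1)$ and suppose that $\E(\wh-\omega^*)^2\le\kappa\varepsilon/b$. Applying the theorem with $\kappa\varepsilon$ and $\tau=(1-\kappa)/(2\kappa)$ bounds all three expectations by $\varepsilon$. Also, (iii) is immaterial when $L\lesssim a$ and $c_1a\gtrsim1$, as in both examples above, since \eqref{eq:printed} then implies \eqref{eq:nd} as it stands.
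\end{remark}

\section{Discussion, Limitation, and Future Work}

The fast rate for weighted ERM needs only a Chernoff bound for each fixed hypothesis. Lemma~\ref{lem:product} makes these bounds uniform at the price of a packing number and a discretization error. The lemma does not refer to weights or losses, so it applies to other bounded problems whose finite-class analysis has this form.

A single cover suffices for the classes considered in \cite{zhang}. For classes whose entropy grows polynomially in $1/\rho$, condition \eqref{eq:n} remains sufficient, but chaining can give better rates. We have not revisited the lower bounds or the weight estimation results of \cite{zhang}. Finally, the lemma needs bounded oscillation to keep the symmetrized factors positive. It would be useful to find an equally short argument for unbounded losses.

\appendix
\section{Proofs and Discussions}

\subsection{Proof of Theorem~\ref{thm:class}}

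Let $D_f=\ind\{f\ne f^*\}$. Then $\Delta_f=yf^*(\bx)D_f(\bx)$, so Assumption~\ref{ass} holds with $a=b=L=1$. Theorem~\ref{thm:main} with $\tau=c_1=1$ gives the first two bounds. The third follows from $c\,\ind\{\omega^*\ge c\}\,\omega^*D_f\le\omega^{*2}D_f$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}

Let $u=f-f^*$ and $K=4(1+1/c_3)$. Since $\Delta_f=u^2-2u\sigma^*\xi$ and $u^2\le4$,
\[
\E[\Delta_f\mid\bx]=u^2,\qquad \E[\Delta_f^2\mid\bx]=u^4+4\sigma^{*2}u^2\le K\sigma^{*2}u^2\triangleq D_f .
\]
So Assumption~\ref{ass} holds with $\omega^*=1/(K\sigma^{*2})$, $b=4K/\gamma$, $L=4+2c_2/\sqrt\gamma$ and $a=2L$. Apply Theorem~\ref{thm:main} with $\wh=1/(K\widehat\sigma^2)$, $c_1=1/4$, $\tau=1$, and $\varepsilon/K$ in place of $\varepsilon$. The sample size follows from $K\le8/c_3$ and $L\le6c_2/\sqrt\gamma$, where we used $c_2\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

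\paragraph{Step 1: reduction to the mean}
Let $h_f=\wh\Delta_f$ and $m_f=\E h_f=\E[\wh\,\omega^*D_f]$. By Assumption~\ref{ass},
\begin{equation}\label{eq:square}
\E h_f^2\le\E\big[(\wh^2+\omega^{*2})D_f\big]=2m_f+\E\big[(\wh-\omega^*)^2D_f\big]\le2m_f+\varepsilon .
\end{equation}
Hence \eqref{eq:conclusion} holds unless $\fh$ lies in $\MB\triangleq\{f\in\MF:m_f>\tau\varepsilon\}$. We may assume that $\MB$ is nonempty. Since $|h_f|\le c_1a$, this gives $\tau\varepsilon<c_1a$.

\paragraph{Step 2: a Chernoff bound for one hypothesis}
Put
\[
\lambda=\frac1{6\max\{1/\tau,\,c_1a\}},\qquad\theta=\frac{\lambda\tau\varepsilon}2,\qquad r_f=e^{\theta-\lambda h_f}.
\]
Then $|\lambda h_f|\le1/6$ and $0<\theta\le1/12$, so $r_f$ takes values in $[e^{-1/6},e^{1/4}]\subset[5/6,4/3]$, an interval of length $1/2$. For $f\in\MB$, inequality \eqref{eq:square} gives $\E h_f^2\le3m_f/\tau\le m_f/(2\lambda)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
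\[
\E e^{-\lambda h_f}\le1-\lambda m_f+\lambda^2\E h_f^2\le1-\lambda m_f/2\le e^{-\theta}.
\]
Thus $\E r_f\le1$, and Lemma~\ref{lem:product} applies to $\MR=\{r_f:f\in\MB\}$.

\paragraph{Step 3: all hypotheses at once}
Since $f^*\in\MF$, every solution of \eqref{eq:werm} has $\sum_ih_{\fh}(\bz_i)\le0$, that is, $\prod_ir_{\fh}(\bz_i)\ge e^{n\theta}$. Markov's inequality and Lemma~\ref{lem:product} with $\rho=\theta/8$ give
\[
\Prob(\text{some solution lies in }\MB)\le e^{-n\theta/2}\,\MM(\theta/8,\MR)\le e^{-n\theta/2}\,\MM\Big(\frac{\tau\varepsilon}{22\,c_1L},\MF\Big).
\]
The second inequality holds because $|r_f(\bz)-r_g(\bz)|\le\frac43\lambda c_1L\,|f(\bx)-g(\bx)|$ and $3/64\ge1/22$. By \eqref{eq:n}, the right side is at most $\delta$. Condition \eqref{eq:nd} follows from Definition~\ref{def:complexity}. \qed

\subsection{Discussion of Remark~\ref{rem:printed}}\label{app:examples}

These examples show that adjustments (i)--(iv) are necessary, whatever the universal constant in \eqref{eq:printed}. They play no part in the proof. Pairs denote the values of a function on a two-point input space.

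\paragraph{(i) The constant cannot be $1$}
Take classification with a single input, $\MF=\{-1,1\}$ and $\Prob(y=1)=(1+\gamma)/2$. Then $\omega^*=\gamma$ and $a=b=L=d=1$. For odd $n$, weighted ERM is the majority vote, and its error probability tends to $1/2$ whenever $n\gamma^2\to0$. Let $\wh=\gamma+1/2$, $c_1=1$ and $\varepsilon=\delta=1/4$. Fix an odd $n$ satisfying \eqref{eq:printed} and let $\gamma\to0$. When the vote errs, $\E[\wh^2D_{\fh}]=(\gamma+1/2)^2>\varepsilon$.

For the other squared weight, take two equally likely inputs and the two constant classifiers, with $f^*=1$. Let $\omega^*=(1,\beta)$, $\wh=(\beta^2,\beta)$, $\varepsilon=1/2$ and $\delta=1/5$. For fixed $n$ and $\beta<1/n$, the estimator errs whenever the labels at the second input have negative sum. As $\beta\to0$, the probability of this has a limit of at least $1/4$. On that event $\E[\omega^{*2}D_{\fh}]=(1+\beta^2)/2>\varepsilon$.

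\paragraph{(ii) The product $c_1a$ cannot be arbitrarily small}
In the single-input model take $\wh=\omega^*=c_1=\gamma$, $L=1/\gamma$, $\varepsilon=\gamma^2/4$ and $\delta=1/4$. Then \eqref{eq:printed} allows an odd $n=O(1/\gamma)$, so the error probability tends to $1/2$ as $\gamma\to0$. When the vote errs, all three expectations equal $4\varepsilon$.

\paragraph{(iii) The dimension must multiply $\log(c_1L)$}
Let $(\bx,y)$ be uniform on $\{1,\dots,d\}^2$. Label $2^d$ equally spaced points of $[-1,1]$, including the endpoints, by the binary strings of length $d$. Let $\MF$ consist of all maps from $\{1,\dots,d\}$ to these points, so that its pseudo-dimension is $d$. Let $\ell(f,\bz)$ be bit $y$ of $f(\bx)$, let $f^*$ be the zero string everywhere, and let $D_f(\bx)$ be the fraction of ones in $f(\bx)$. Assumption~\ref{ass} holds with $\wh=\omega^*=a=b=c_1=1$ and $L=2^d$.

For $\varepsilon=\delta=1/8$, condition \eqref{eq:printed} allows $n=O(d)$, which is below $d^2/2$ for large $d$. The hypothesis with ones at exactly the unobserved pairs then solves \eqref{eq:werm} and has $\E D_f\ge1/2=4\varepsilon$.

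\paragraph{(iv) The mean identity must be conditional}
Take two equally likely inputs, an independent uniform sign $y$, and $\MF=\{f^*,f\}$ with $f^*=1$ and $f=-1$. For $0<\gamma\le1/2$ let
\[
\wh=\omega^*=(\gamma,1),\qquad D_f=(1,1-\gamma),\qquad\Delta_f=(1,\,y\sqrt\gamma/2).
\]
Then $\E\Delta_f=\E[\omega^*D_f]$, $\E[\Delta_f^2\mid\bx]\le D_f$ and $\E(\omega^*\Delta_f)^2\le\E[\omega^*\Delta_f]$. So the averaged assumptions hold with $a=b=c_1=L=1$, including the balanceable Bernstein condition. For any $n$ and $\gamma<1/(4n^2)$, weighted ERM selects $f$ whenever the labels at the second input have negative sum. This has probability at least $1/4$, while $\E[\omega^{*2}D_f]\ge1/4$.

\section{Technical Lemmas}

\begin{lemma}[Symmetrization of products]\label{lem:product}
Let $\bz_1,\dots,\bz_n$ be i.i.d. Let $\MR$ be a nonempty class of functions $r:\mathcal Z\to[0,\infty)$ such that $\E r\le1$ and $|r(\bz)-r(\bz')|\le1/2$ for all $\bz,\bz'$. Then for every $\rho>0$,
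\[
\E\sup_{r\in\MR}\prod_{i=1}^nr(\bz_i)\le e^{4n\rho}\,\MM(\rho,\MR).
\]
\end{lemma}

\begin{proof}
Let $\bz'_{1:n}$ be an independent copy of the sample, and put $v_i(r)=r(\bz_i)-r(\bz'_i)$. Then $0\le r(\bz_i)\le\E_{\bz'_i}[1+v_i(r)]$, so $\prod_ir(\bz_i)\le\E_{\bz'}\prod_i(1+v_i(r))$ by independence. Exchanging $\bz_i$ and $\bz'_i$ preserves the joint law and changes the sign of $v_i(r)$ for all $r$. Hence, with independent uniform signs $s_{1:n}$,
\[
\E\sup_{r}\prod_ir(\bz_i)\le\E\sup_{r}\prod_i\big(1+v_i(r)\big)=\E\sup_{r}\prod_i\big(1+s_iv_i(r)\big).
\]
Fix the $2n$ points, and let $\mathcal C\subset\MR$ be a maximal $\rho$-separated set for their empirical measure. By maximality, each $r\in\MR$ has a $g\in\mathcal C$ with $\sum_i|v_i(r)-v_i(g)|\le2n\rho$. For $q\ge1/2$ and any $p$ we have $p\le q(1+2|p-q|)\le qe^{2|p-q|}$. Applying this to each factor gives
\[
\sup_{r}\prod_i\big(1+s_iv_i(r)\big)\le e^{4n\rho}\sum_{g\in\mathcal C}\prod_i\big(1+s_iv_i(g)\big).
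\]
Each product on the right has mean one over the signs, and $|\mathcal C|\le\MM(\rho,\MR)$.
\end{proof}

The last lemma and its proof are due to Dudley and Pollard \cite{dudley,pollard}. It serves only to check that the usual dimensions satisfy Definition~\ref{def:complexity}. The pseudo-dimension of $\MF$ is the VC dimension of the sets $\{(\bx,t):f(\bx)\ge t\}$, and for a $\{-1,1\}$-valued class it equals the VC dimension. We use Sauer's lemma \cite{sauer}: a family of VC dimension $d\ge1$ has at most $(em/d)^d$ traces on $m\ge d$ points.

\begin{lemma}[Packing bound]\label{lem:packing}
If a class $\MF$ of $[-1,1]$-valued functions has pseudo-dimension $d\ge1$, then $\MM(\rho,\MF)\le(17/\rho)^{2d}$ for $0<\rho<2$, and $\MM(\rho,\MF)=1$ for $\rho\ge2$.
\end{lemma}

\begin{proof}
The second claim is clear. For the first, take $N=e^{du}$ functions that are $\rho$-separated in $L_1(Q)$. We may assume $u\ge1$. Let $m=\lceil4du/\rho\rceil$, so that $d\le m\le6du/\rho$. Draw $m$ independent points $(\bx,t)$ from $Q\times\mathrm{Unif}[-1,1]$. Two given functions have the same trace with probability at most $(1-\rho/2)^m\le N^{-2}$, so for some draw all $N$ traces differ. Sauer's lemma gives $e^u\le6eu/\rho$. Since $u\le e^{u/2}$, we obtain $e^{u/2}\le17/\rho$.
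\end{proof}

\end{document}
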